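# The number of bang and singular arcs in the optimal control of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper estimates the number of arcs of the optimal control for the linear heat equation in dimension $n\le 3$, with one bounded scalar control, a time independent target and no quadratic control cost. Assume that the unconstrained steady optimal control differs from both bounds, and fix $\tau>0$. For $L^2$ data of size $M$, the number of junction times in $(\tau,T-\tau)$ is at most $C(\log M)^{1/2}$, $C\log M$ and $\exp(C(\log M)^{1/3})$ for $n=1,2,3$ respectively. The estimate is independent of the horizon $T$ if the control does not act on a zero eigenvalue. Examples on boxes show that these rates are sharp, up to replacing $\log M$ by $\log M/\log\log M$ when $n=2,3$. We also prove an analogue of Feldbaum's theorem: in the regulator problem, an initial state spanned by the first $m$ modes gives at most $m$ bang arcs.

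**Keywords** heat equation, optimal control, singular arc, number of switchings, nodal domains, exponential sums.

## 1. Introduction

We study the structure of the solution of a tracking problem for the heat equation, in which a bounded scalar control enters the equation and the cost linearly. For ODEs, two opposite behaviors are classical. By Feldbaum's theorem [8], a time optimal control of a controllable linear system of order $m$ with real spectrum has at most $m$ arcs. With a quadratic state cost, singular arcs appear, see Wonham and Johnson [18], and Fuller's example shows that infinitely many arcs may occur for two states and a real spectrum [19]. Second order conditions for bang-singular controls, such as those of Aronna et al. [2], therefore take a finite structure as a hypothesis.

Bonnans [5] extended these conditions to a parabolic equation, and Aronna, Bonnans and Kröner [3] to bilinear systems. Their sufficient conditions again assume a finite structure. In [5] the existence of singular arcs is left open, and the explicit solution of the convex case is described as very difficult.

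More is known for a terminal cost, since the switching function is then analytic before the final time. See Tröltzsch [16, Section 3.2.4] and Tröltzsch and Wachsmuth [17]; Christof [7] showed that the switching times can accumulate at the final time. With a tracking cost the switching function is in general not analytic at junctions, and these arguments fail. For some hyperbolic problems, Zelikin and Manita [20] found chattering in the Galerkin approximations. For related quadratic problems in optimal trade execution, without control bounds, monotonicity and regularity results are given in [11, 1].

We treat the convex case of [5] with a time independent target, for distributed, boundary or pointwise actuators. We assume that the steady optimal control is not equal to one of the bounds. The table gives our estimates for the number of junction times in $(\tau,T-\tau)$, the size $M$ of the data being defined in (3).

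| $n$ | Upper bound, every domain and actuator | Attained on a box |
|---|---|---|
| 1 | $C(\log M)^{1/2}$ | $c(\log M)^{1/2}$ |
| 2 | $C\log M$ | $c\log M/\log\log M$ |
| 3 | $\exp\big(C(\log M)^{1/3}\big)$ | $\exp\big(c(\log M/\log\log M)^{1/3}\big)$ |

We know of no earlier quantitative estimate of this kind for a parabolic problem with singular arcs.

The proof rewrites the optimality system as an elliptic problem on a planar graph. This is a discrete form of the extension by Krein strings, see Kwaśnicki and Mucha [13]. Nodal domains of such extensions are used in [9, 13], and planar arguments for contact sets go back to Lewy [14]. We also use Carleman's differential inequality [6]. The main step is to cut the solution along a nodal domain of very small energy. Each of the two remaining parts is then almost an exponential sum on one side of the cut, and complex analysis becomes available.

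Section 2 presents the problem. The upper bounds and the existence of singular arcs are proved in section 3, and the lower bounds in section 4. Section 5 contains the analogue of Feldbaum's theorem. Open problems are discussed in section 6.

## 2. Setting and preliminary results

### 2.1. Setting

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$. Let $A=-\Delta$, with Dirichlet or Neumann conditions, and let $B\neq0$ belong to the dual space $D(A)'$. This covers profiles in $L^2(\Omega)$, interior Dirac masses and, on smooth domains, Neumann and Dirichlet boundary actuators.

Given $y_0,y_d\in L^2(\Omega)$, $\alpha\in\mathbb R$ and $a<b$, the problem is

$$
\operatorname*{Min}_{a\le u\le b}\ \int_0^T\Big(\tfrac12|y(t)-y_d|^2+\alpha u(t)\Big)dt\quad\text{s.t.}\quad \dot y+Ay=Bu,\quad y(0)=y_0. \tag{P}
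$$

Projecting $B$ on the eigenspaces of $A$, we write

$$
B=\sum_kB_ke_k,\qquad B_k>0,\qquad \sum_k\frac{B_k^2}{1+\lambda_k^2}<\infty. \tag{1}
$$

Here the $e_k$ are finitely or infinitely many orthonormal eigenfunctions, with eigenvalues $0\le\lambda_1<\lambda_2<\cdots$. The components of $y_0$ and $y_d$ orthogonal to all $e_k$ only add a constant to the cost, and we discard them. By Weyl's law,

$$
W(\Lambda):=\#\{k;\ \lambda_k\le\Lambda\}\le C\Lambda^{n/2}\quad\text{for }\Lambda\ge1. \tag{2}
$$

If $\lambda_1>0$, the *steady optimal control* $u_s$ is the minimizer over $\mathbb R$ of $\frac12|uA^{-1}B-y_d|^2+\alpha u$. If $\lambda_1=0$, only the zero control has a steady state, and we set $u_s:=0$. We assume throughout that $u_s\notin\{a,b\}$, and set

$$
M:=3+|y_0|+|y_d|+\frac1{\operatorname{dist}(u_s,\{a,b\})}+\begin{cases}0&\text{if }\lambda_1>0,\\ T&\text{if }\lambda_1=0.\end{cases} \tag{3}
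$$

Except in section 4, constants $C$ depend only on $A$, $B$, $a$, $b$ and a fixed $\tau>0$.

### 2.2. First order optimality system

The costate and the switching function are given by

$$
-\dot p+Ap=y-y_d,\quad p(T)=0;\qquad \Psi:=\alpha+\langle B,p\rangle .
$$

The equations are solved mode by mode, and a subscript $k$ denotes the component along $e_k$. For a feasible control we have $|y_k|\le|y_{0k}|+CB_k\min(T,1/\lambda_k)$ and $\lambda_k|p_k|\le\sup_t|y_k-y_{dk}|$. These majorants are square summable. Hence $y$, $Ap$ and $q:=\dot p$ are continuous with values in $L^2(\Omega)$, and

$$
|q(t)|\le CM,\qquad \ddot p=A^2p+Ay_d-Bu. \tag{4}
$$

Moreover, the series defining $\Psi$ converges uniformly with respect to time and to the feasible control.

The cost is strictly convex. The unique solution $\bar u$ of (P) is characterized by $\bar u=a$ a.e. on $\{\Psi>0\}$ and $\bar u=b$ a.e. on $\{\Psi<0\}$.

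Set $(\zeta,\kappa):=(A^{-2}B,|A^{-1}B|^2)$ if $\lambda_1>0$, and $(\zeta,\kappa):=(e_1,B_1)$ otherwise. In both cases $\zeta\in D(A)$ and $A^2\zeta\in\mathbb RB$. By (4),

$$
\langle\zeta,\dot q\rangle=\kappa(u_s-u)+\begin{cases}\Psi&\text{if }\lambda_1>0,\\0&\text{if }\lambda_1=0.\end{cases} \tag{5}
$$

We often use that a solution of $\ddot v=\lambda^2v$ on $[-l,l]$, with $\lambda>0$, satisfies

$$
v(s)=v^+e^{\lambda s}+v^-e^{-\lambda s},\qquad |v^\pm|\le\frac{|v(l)|+|v(-l)|}{2\sinh\lambda l}. \tag{6}
$$

**Lemma 2.1.** *If $\Psi=0$ on an open interval, then $\bar u$ is analytic there. If $\bar u$ is moreover constant there, its value is $u_s$.*

*Proof.* Let $V:=\{\phi\in D(A);\ \langle B,\phi\rangle=0\}$. Its closure in $L^2(\Omega)$ has an orthonormal basis of elements $\phi_j\in V$ such that $\langle A\phi_j,A\phi\rangle=\sigma_j^2\langle\phi_j,\phi\rangle$ for all $\phi\in V$, the $\sigma_j\ge 0$ having no finite accumulation point.

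On the interval, the increments of $p$ belong to $V$. So $q$ has values in the closure of $V$ and, by (4), $v=\langle q,\phi_j\rangle$ solves $\ddot v=\sigma_j^2v$. By (6), $q$ extends holomorphically to a vertical strip. The first component of (4) then shows that $\bar u$ is analytic.

If $\bar u$ is constant, then $\ddot q_k=\lambda_k^2q_k$. Use (5) if $\lambda_1>0$, and $\ddot\Psi=0$ if $\lambda_1=0$. In both cases $\bar u-u_s$ equals a series in the functions $e^{\pm\lambda_kt}$, $\lambda_k>0$, which converges absolutely in a vertical strip. Its mean value on a vertical line is zero. □

**Definition 2.2.** A *bang arc* is a connected component of $\{t\in(0,T);\ \Psi(t)\ne0\}$. A *touch point* is an interior point of $\{\Psi=0\}$ where $\bar u\in\{a,b\}$. A *singular arc* is a connected component of the interior of $\{\Psi=0\}$ with the touch points removed. A *junction time* is a point of $(0,T)$ that belongs to no arc.

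Isolated zeros of $\Psi$ thus count as junction times, even if the control does not switch there.

### 2.3. Regularization

Let $\beta(s):=a+(b-a)/(1+\rho e^s)$, with $\rho>0$ chosen so that $\beta(0)=0$ if $a<0<b$. For $\varepsilon>0$, keep only the modes $k\le\bar k$, where $\bar k=W(1/\varepsilon)$. Add to the cost $\varepsilon\int_0^T\chi(u)dt$, where $\chi'=-\beta^{-1}$.

The solution satisfies $u_\varepsilon=\beta(\Psi_\varepsilon/\varepsilon)$, so that the optimality system is an analytic ODE. If $u_\varepsilon$ converges weakly along a sequence $\varepsilon\to0$, then $\Psi_\varepsilon$ converges uniformly to the switching function of the limit, and the limit satisfies the optimality conditions of (P). Therefore

$$
Z_\varepsilon:=u_\varepsilon-\Psi_\varepsilon\ \rightharpoonup\ Z:=\bar u-\Psi\quad\text{in }L^2(0,T). \tag{7}
$$

Note that $\dot Z_\varepsilon$ has the sign of $-\dot\Psi_\varepsilon$.

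In the truncated space we keep the notations $A$, $B$, $\zeta$. Then (4) holds, and (5) holds up to an error that tends to zero with $\varepsilon$. The numbers $\lambda_k^2$ being distinct, $B$ is a cyclic vector of $A^2$. Orthonormalizing $B,A^2B,A^4B,\dots$ and alternating signs, we get a basis $f_1=B/|B|,f_2,\dots,f_{\bar k}$ in which

$$
A^2\text{ is tridiagonal, with negative entries next to the diagonal.} \tag{8}
$$

Coordinates in this basis are written $v^i$. Differentiating (4), we find that $q=\dot p$ is an analytic solution of

$$
\ddot q=A^2q+c(t)\,q^1f_1,\qquad c(t)\ge0, \tag{9}
$$

with $c=-|B|^2\beta'(\Psi_\varepsilon/\varepsilon)/\varepsilon$ and $\dot\Psi_\varepsilon=|B|q^1$. No estimate below depends on $c$ or on $\bar k$.

## 3. Upper bounds

We begin with the main result.

**Theorem 3.1.** *Let $u_s\notin\{a,b\}$ and $T>2\tau$. The number $N$ of junction times in $(\tau,T-\tau)$ satisfies*

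$$
N\le\begin{cases}C(\log M)^{1/2}&\text{if }n=1,\\ C\log M&\text{if }n=2,\\ \exp\big(C(\log M)^{1/3}\big)&\text{if }n=3,\end{cases} \tag{10}
$$

*where $C$ depends only on $A$, $B$, $a$, $b$ and $\tau$.*

The proof needs some preparation. Set $\delta:=\tau/4$ and $r:=\delta/8$. For $K\ge3$, the symbol $\omega(K)$ stands for $C\log K$ if $n\le2$ and for $\exp(C(\log K)^{1/3})$ if $n=3$. The constant may change from line to line.

### 3.1. Exponential sums

**Lemma 3.2.** *Consider a finite sum $F(z)=1+\sum_{\lambda_k>0}(F_k^+e^{\lambda_kz}+F_k^-e^{-\lambda_kz})$ such that*

$$
1+\sum_k(|F_k^+|+|F_k^-|)e^{2r\lambda_k}\le K,\qquad K\ge3 .
$$

*Then $\|F\|_{L^2(-r,r)}\ge e^{-\omega(K)}$.*

*Proof.* a) We find a point $z_0$ such that $|F(z_0)|\ge1/C$, $|\operatorname{Re}z_0|\le r/4$ and $|\operatorname{Im}z_0|\le\ell$, where $\ell=C$ if $n\le2$ and $\ell=C(\log K)^{1/3}$ if $n=3$.

Let $n\le2$, and let $\nu_j$ be all the positive eigenvalues of $A$, with multiplicity. By Weyl's law $j/\nu_j$ has a finite limit $d\ge0$. Then $P(\lambda):=\prod_j(1-\lambda^2/\nu_j^2)$ is entire of exponential type, with indicator $\pi d|\sin\theta|$, see [4, Ch. 8]. By Pólya's theorem [4, Ch. 5], its Borel transform $\hat P$ is holomorphic outside $[-i\pi d,i\pi d]$, and

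$$
P(\lambda)=\frac1{2\pi i}\int_\Gamma e^{\lambda z}\hat P(z)dz
$$

for any contour $\Gamma$ around this segment. Fix $\Gamma$ in $|\operatorname{Re}z|\le r/4$. Since $P(0)=1$ and $P(\pm\lambda_k)=0$ for $\lambda_k>0$, we have $\int_\Gamma F\hat P\,dz=2\pi i$. This provides $z_0\in\Gamma$.

Let $n=3$, $m:=\lceil\log2K\rceil$ and $\Lambda:=m^{2/3}$. Let $X$ be the sum of the following independent random variables: one taking the values $\pm\pi/(2\lambda_k)$ with equal probability for each $\lambda_k\in(0,\Lambda]$, and $m$ uniform on $[-e/\Lambda,e/\Lambda]$. By (2),

$$
|X|\le C\Lambda^{1/2}+em/\Lambda\le Cm^{1/3}.
$$

The characteristic function of $X$ vanishes at $\pm\lambda_k$ if $0<\lambda_k\le\Lambda$, and has modulus at most $e^{-m}$ outside $[-\Lambda,\Lambda]$. So $|\mathbb E F(iX)|\ge1/2$, which provides $z_0$.

b) We have $|F|\le K$ on $|\operatorname{Re}z|\le2r$. For $j\in\mathbb Z$, let $m_j$ be the maximum of $|F|/K$ on the disc of center $ijr/2$ and radius $r/2$. The three circles theorem with radii $r/2$, $r$, $2r$ gives $m_{j\pm1}\le m_j^{1/2}$. One of these discs, with $|j|\le C\ell$, contains $z_0$. Hence

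$$
m_0\ge(CK)^{-2^{C\ell}}\ge e^{-\omega(K)}.
$$

The two constants theorem in $\{|z|<2r\}\setminus[-r,r]$ now gives $\max_{[-r,r]}|F|\ge e^{-\omega(K)}$. We conclude since $|F'|\le K/r$ on $[-r,r]$. □

### 3.2. Nodal domains

Let $q$ be an analytic solution of (9) on $[0,T]$, with $c$ continuous and $|q|\le K$. We view $q$ as the function $(t,i)\mapsto q^i(t)$ on the ladder $\mathcal G:=[0,T]\times\{1,\dots,\bar k\}$.

A *path* is a finite concatenation of horizontal segments and of rungs joining $(t,i)$ to $(t,i\pm1)$. Draw $\mathcal G$ in the rectangle $[0,T]\times[1,\bar k+1]$. By the Jordan curve theorem,

$$
\text{two paths whose end points interlace on the boundary of the rectangle meet in }\mathcal G. \tag{11}
$$

A *nodal domain* is a path component of $\{q>0\}$ or of $\{q<0\}$. Each $q^i$ vanishes identically or has finitely many zeros. So, for a nodal domain $D$, the function $q1_D$ is continuous and piecewise analytic in time. Set

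$$
\mathcal E(v):=\int_{2\delta}^{T-2\delta}\big(|\dot v|^2+|Av|^2\big)dt .
$$

**Lemma 3.3.** *(i) Every nodal domain meets $\{t=0\}$ or $\{t=T\}$.*

*(ii) If $q^1$ has strictly alternating signs at $t_1<\dots<t_l$, the points $(t_j,1)$ lie in distinct nodal domains.*

*(iii) Let $\Lambda>0$. Among more than $4W(\Lambda)$ nodal domains of the same sign, there is one such that $\mathcal E(q1_D)\le K^2e^{-\Lambda\delta}/\delta$.*

*Proof.* (i) Let $w:=q1_D$ and $h:=\frac12|w|^2$, which is of class $C^1$. If a rung leaves $D$, the product of the values of $q$ at its ends is nonpositive. By (8), $\langle w,A^2(q-w)\rangle\ge0$, and so by (9)

$$
\ddot h=|\dot w|^2+\langle w,\ddot q\rangle\ge|\dot w|^2+|Aw|^2\quad\text{a.e.} \tag{12}
$$

Thus $h$ is convex and nonzero, and is positive at $0$ or at $T$.

(ii) Suppose that a nodal domain contains two of these points. Between them is a point of the opposite sign, whose nodal domain reaches a vertical side. This contradicts (11).

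(iii) No rung joins two distinct domains of the same sign. So, at each time, the corresponding vectors $w(t)$ are orthogonal both for $\langle\cdot,\cdot\rangle$ and for $\langle A\cdot,A\cdot\rangle$. By the min-max principle, at most $W(\Lambda)$ of them satisfy $|Aw(t)|<\Lambda|w(t)|$.

By averaging, there is a domain for which this inequality holds on a subset of $[\delta,2\delta]\cup[T-2\delta,T-\delta]$ of measure at most $\delta/2$. At the other times of this set, (12) gives $\ddot h\ge2\Lambda|\dot h|$. The function $g(s):=\dot h(T-s)-\dot h(s)$ is nonnegative and nonincreasing on $[\delta,2\delta]$, and $\dot g\le-2\Lambda g$ on a subset of measure at least $\delta/2$. Using (12) and the convexity of $h$, we get

$$
\mathcal E(w)\le g(2\delta)\le e^{-\Lambda\delta}g(\delta)\le e^{-\Lambda\delta}\,\frac{h(0)+h(T)}\delta .\qquad\square
$$

The next lemma shows that the error made by cutting $q$ along a nodal domain is controlled by the energy of this domain alone.

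**Lemma 3.4.** *Let $D$ be a positive nodal domain containing $(t_*,1)$, with $0<t_*<T$, and let $w:=q1_D$. There is a partition $\mathcal G=L\cup D\cup R$ such that $q_L:=q1_L$ and $q_R:=q1_R$ are continuous and piecewise analytic, and*

$$
q_L^1=0\text{ on }[t_*,T],\qquad q_R^1=0\text{ on }[0,t_*]. \tag{13}
$$

*Moreover, each of the three measures on $(0,T)$*

$$
\mu_D:=\ddot w-A^2w,\qquad \mu_S:=-\ddot q_S+A^2q_S+c\,q_S^1f_1\quad(S=L,R)
$$

*has nonnegative coordinates, and satisfies*

$$
\sum_i\int|\varphi^i|\,d\mu^i\le\mathcal E(w)^{1/2}\mathcal E(\varphi)^{1/2}\quad\text{for all }\varphi\in H^1_0(2\delta,T-2\delta;\mathbb R^{\bar k}). \tag{14}
$$

*Proof.* Let $L$ be the union of the path components of $\mathcal G\setminus D$ that meet $[0,t_*)\times\{1\}$, and let $R$ be the union of the others. Since $D$ reaches a vertical side, (11) gives (13). No rung joins $L$ to $R$. On each line, $L$ and $R$ are finite unions of closed intervals, and $q^i$ vanishes at their end points in $(0,T)$. This gives the continuity.

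We compute $\mu_L$ from (9), writing $A^2_{ij}$ for the entries in (8).

- At a point $(t,i)$ of $R$, the density is zero.
- At a point of $L$, it is $-\sum_{(t,j)\in D}A^2_{ij}q^j\ge0$.
- At a point of $D$, it is $\sum_{(t,j)\in L}A^2_{ij}q^j\ge0$, since $q\le0$ at the neighbors of $D$.
- Atoms occur only where an interval of $L$ meets an interval of $D$. Their mass is $|\dot q^i|$, since $q^i>0$ on the side of $D$.

So $\mu_L\ge0$, and likewise $\mu_R\ge0$. As $\mu_D=\mu_L+\mu_R+c\,w^1f_1$, it suffices to prove (14) for $\mu_D$. Let $\tilde\varphi$ have coordinates $|\varphi^i|$. The left side of (14) equals $-\int(\langle\dot w,\dot{\tilde\varphi}\rangle+\langle Aw,A\tilde\varphi\rangle)dt$, and $\mathcal E(\tilde\varphi)\le\mathcal E(\varphi)$ by (8). We conclude by the Cauchy–Schwarz inequality. □

**Proposition 3.5.** *Let $q$ be as above, with $K\ge3$. Assume that $q^1$ has strictly alternating signs at times $\tau<t_1<\dots<t_l<T-\tau$, and that $|\langle\zeta,\dot q(t_j)\rangle|>1/K$ for all $j$. Then $l\le8W(\omega(K))$.*

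*Proof.* a) Moving the $t_j$ slightly, we may assume that they are not isolated zeros of any coordinate of $q$. Let $l>8W(\Lambda)$. Changing the sign of $q$ if necessary, lemma 3.3 gives a positive nodal domain $D$, containing $(t_*,1)$ for some $t_*=t_j$, such that

$$
\eta^2:=\mathcal E(q1_D)\le K^2e^{-\Lambda\delta}/\delta .
$$

We prove that $\eta\ge e^{-\omega(K)}$. This implies $\Lambda\le\omega(K)$, and hence the result.

b) Apply lemma 3.4, and write $\langle\zeta,\dot q\rangle=G_L+G_D+G_R$ accordingly. In (14), take for $\varphi$ the product of $\zeta$ with a cutoff function supported in $[t_*-2\delta,t_*+2\delta]$. We find that the three measures $\langle\zeta,\mu_S\rangle$, $S=L,D,R$, have total variation at most $C\eta$ on $[t_*-\delta,t_*+\delta]$.

Now $\dot G_D=\langle A\zeta,Aw\rangle+\langle\zeta,\mu_D\rangle$. So both the variation and the $L^2$ norm of $G_D$ on this interval are at most $C\eta$, whence $|G_D(t_*)|\le C\eta$.

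We may assume that $\eta K$ is smaller than a suitable constant, since otherwise there is nothing to prove. Then $|G_L(t_*)|$ or $|G_R(t_*)|$ is at least $1/(3K)$. We treat the first case on $I:=(t_*,t_*+\delta)$. The second one is treated in the same way on $(t_*-\delta,t_*)$.

c) On $I$ we have $\langle B,q_L\rangle=0$ and $-\ddot q_L+A^2q_L=\mu_L$. Since $A^2\zeta\in\mathbb RB$, it follows that $\dot G_L=-\langle\zeta,\mu_L\rangle$, and so $|G_L-G_L(t_*)|\le C\eta$ on $I$.

Let $z\in H^1_0(I;\mathbb R^{\bar k})$ solve $-\ddot z+A^2z=\mu_L$, and extend it by zero. Taking $\varphi=z$ in (14) gives $\mathcal E(z)\le\eta^2$. Then $v:=q_L-z$ solves $\ddot v=A^2v$ on $I$, and $|v|\le K$ at both ends. By (1) and Poincaré's inequality,

$$
\|\langle B,v\rangle\|_{L^2(I)}+\|\langle\zeta,\dot v\rangle-G_L(t_*)\|_{L^2(I)}\le C\eta. \tag{15}
$$

d) Let $\bar t$ be the midpoint of $I$, and set

$$
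F(s):=\begin{cases}G_L(t_*)-\langle\zeta,\dot v(\bar t+s)\rangle&\text{if }\lambda_1>0,\\ \langle B,v(\bar t+s+r)-v(\bar t+s-r)\rangle&\text{if }\lambda_1=0.\end{cases}
$$

By (15), $\|F\|_{L^2(-r,r)}\le C\eta$. By (1), and by (6) on an interval of half length $4r$,

$$
F(s)=F_0+\sum_{\lambda_k>0}(F_k^+e^{\lambda_ks}+F_k^-e^{-\lambda_ks}),\qquad\sum_k(|F_k^+|+|F_k^-|)e^{2r\lambda_k}\le CK .
$$

If $\lambda_1>0$, then $F_0=G_L(t_*)$. If $\lambda_1=0$, then $F_0=2rB_1\langle\zeta,\dot v\rangle$, and the constant $\langle\zeta,\dot v\rangle$ is within $C\eta$ of $G_L(t_*)$. In both cases $|F_0|\ge1/(CK)$. Lemma 3.2, applied to $F/F_0$ with $CK^2$ in place of $K$, gives $\eta\ge e^{-\omega(K)}$. □

### 3.3. Proof of the main result

*Proof of theorem 3.1.* a) Take $N'$ points of $(\tau,T-\tau)$ that are touch points or end points of bang arcs. Choose disjoint intervals around them, contained in $(\tau,T-\tau)$.

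On a bang arc with $\bar u=a$, the function $Z=a-\Psi$ is continuous and smaller than $a$, and it tends to $a$ at an end point in $(0,T)$. Near a touch point, $Z=\bar u$ is analytic, and it is nonconstant by lemma 2.1. So, for all small $\theta>0$, each of our intervals contains sets of positive measure on which $Z$ lies strictly on either side of one of the four levels $a\pm\theta$, $b\pm\theta$.

The same level $z_*$ serves for at least $N'/4$ intervals. By (7), for small $\varepsilon$, $Z_\varepsilon-z_*$ has at least $N'/4$ sign changes in $(\tau,T-\tau)$. The mean value theorem gives times $t_1<\dots<t_l$, with $l\ge N'/4$, at which $|Z_\varepsilon-z_*|<\theta$ and $\dot Z_\varepsilon$ has strictly alternating signs. The signs of $q^1$ then alternate too.

b) For small $\varepsilon$, the relation $u_\varepsilon=\beta(\Psi_\varepsilon/\varepsilon)$ implies that $|\Psi_\varepsilon|\le3\theta$ and $\operatorname{dist}(u_\varepsilon,\{a,b\})\le5\theta$ at these times. Taking first $\theta$ and then $\varepsilon$ small, we get from (5) that $|\langle\zeta,\dot q(t_j)\rangle|>\kappa/(2M)$. By (4) and proposition 3.5 with $K=CM$,

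$$
N'\le32\,W(\omega(M)).
$$

Any other junction time in $(\tau,T-\tau)$ would be an accumulation point of end points of bang arcs, so there is none. Now (10) follows from (2). □

**Corollary 3.6.** *(i) If $u_s\notin\{a,b\}$, $\Psi(0)\ne0$ and $\alpha\neq0$, there are finitely many junction times in $(0,T)$. In particular, the finite structure and strict complementarity hypotheses of [5, (45)–(46)] hold.*

*(ii) If $\lambda_1>0$ and $a<u_s<b$, the complement in $(0,T)$ of the union of the singular arcs has a measure bounded independently of $T$. So singular arcs exist for all large $T$.*

*Proof.* (i) Since $\Psi(T)=\alpha$, there is no junction time near $0$ or $T$. Apply theorem 3.1 with small $\tau$.

(ii) On a bang arc, (5) gives $|\langle\zeta,\dot q\rangle|\ge\kappa/M$. At the midpoint of a bang arc of length $l$, (6) bounds this quantity by $CM/\sinh(\lambda_1l/2)$. So $l\le C\log M$, and the measure in question is at most $2\tau+C(N+1)\log M$. □

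## 4. Lower bounds

In this section $A$ is the Dirichlet Laplacian, and

$$
\Omega=\prod_{i=1}^n\big(0,\pi\,2^{-(i-1)/(2n)}\big),\qquad B(x)=x_1\cdots x_n. \tag{16}
$$

We fix $a<b$ and $T>2\tau$, and constants may depend on $T$.

**Theorem 4.1.** *Let (16) hold. There exists $c>0$ such that, for all large $M_0$, one can find $y_0$, $y_d$, $\alpha$ with $u_s=(a+b)/2$ and $M\le M_0$, whose optimal control leaves the bound $a$ and returns to it at least $m$ times in $(\tau,T-\tau)$, where*

$$
m\ge\begin{cases}c(\log M_0)^{1/2}&\text{if }n=1,\\ c\log M_0/\log\log M_0&\text{if }n=2,\\ \exp\big(c(\log M_0/\log\log M_0)^{1/3}\big)&\text{if }n=3.\end{cases}
$$

The eigenvalues are the numbers $\sum_i2^{(i-1)/n}k_i^2$, with integers $k_i\ge1$, and they are simple. The Fourier coefficients of $B$ have modulus proportional to $(k_1\cdots k_n)^{-1}$. The difference of two eigenvalues is a nonzero algebraic integer, so the product of its conjugates has modulus at least one. Counting lattice points as well, we get

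$$
B_k\ge c\lambda_k^{-n/2},\qquad|\lambda_k-\lambda_j|\ge(\lambda_k+\lambda_j)^{1-n}\ \ (j\neq k),\qquad W(\Lambda)=c_n\Lambda^{n/2}+O(\Lambda^{(n-1)/2}). \tag{17}
$$

We first reduce the theorem to an interpolation problem.

**Proposition 4.2.** *Let $\nu_1<\dots<\nu_m$ be eigenvalues, with $m$ odd, and set $l_j:=\prod_{i\ne j}(1-\nu_j^2/\nu_i^2)^{-1}$. There exist data with $u_s=(a+b)/2$ and*

$$
M\le C+C\sum_j|l_j|e^{T\nu_j}, \tag{18}
$$

*whose optimal control leaves $a$ and returns to it at least $m$ times in $(\tau,T-\tau)$.*

*Proof.* a) Set $s:=t-T/2$, and let $E$ be the space of functions

$$
G=G_0+\sum_j(G_j^+e^{\nu_js}+G_j^-e^{-\nu_js}).
$$

Every $G\in E$ is the switching function of the control $u\equiv a$ for suitable data. Indeed, take $\alpha=G|_{t=T}$ and, with $k(j)$ defined by $\lambda_{k(j)}=\nu_j$,

$$
y_0=aA^{-1}B+\sum_j\frac{2\nu_jG_j^-e^{\nu_jT/2}}{B_{k(j)}}e_{k(j)},\qquad y_d=aA^{-1}B+\sum_j\frac{\nu_j(G_j^+e^{\nu_jT/2}+G_j^-e^{-\nu_jT/2})}{B_{k(j)}}e_{k(j)} .
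$$

Direct substitution proves the claim, and shows that $u_s=a-G_0/\kappa$.

b) Lagrange's formula gives $\sum_jl_jP(\nu_j^2)=P(0)$ for polynomials of degree less than $m$. Hence

$$
F_*:=\tfrac12\kappa(b-a)\Big(\sum_jl_j\cosh(\nu_js)-1\Big)
$$

has a zero of order $2m$ at $s=0$. By Rolle's theorem, a nonzero element of $E$ has at most $2m$ real zeros counted with multiplicity, and at most $2m-1$ if its constant term vanishes.

So, for distinct times $t_1,\dots,t_m$, there is a unique $F\in E$ with the same constant term as $F_*$ and with double zeros at the $t_i$. It has no other zero. By the continuity of Hermite interpolation, $F\to F_*$ as all $t_i\to T/2$. Since $m$ is odd, $l_m>0$, and so $F\ge0$ when the $t_i$ are close to $T/2$.

Fix such points in $(\tau,T-\tau)$, sufficiently close to $T/2$. By (17), the data associated with $F$ satisfy (18) and $u_s=(a+b)/2$. The same holds for all nearby elements of $E$ with the same constant term.

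c) Adding $v$ to the control adds $\int_0^T\mathcal K(\cdot,t')v(t')dt'$ to the switching function, where

$$
\mathcal K(t,t'):=\int_{\max(t,t')}^T\langle e^{-(\sigma-t)A}B,e^{-(\sigma-t')A}B\rangle\,d\sigma .
$$

This kernel is continuous and nonnegative, and is positive on $[0,T)^2$. The matrix $\mathbf K:=(\mathcal K(t_i,t_j))$ is the Gram matrix of linearly independent functions, so it is positive definite.

Choose $g\in E$ without constant term such that $g(t_i)=\sum_j\mathcal K(t_i,t_j)$ for all $i$. For $\eta>0$, let $a+\eta v_\eta$ be the optimal control for the data associated with $F-\eta g$. Its switching function is

$$
F+\eta(\mathcal Kv_\eta-g).
$$

This function is nonpositive on the support of $v_\eta\ge0$. So the support concentrates near $\{t_1,\dots,t_m\}$ as $\eta\downarrow0$, and $\mathcal Kv_\eta\le g$ on it. In particular $v_\eta$ is bounded in $L^1$.

Let $\sum_i\xi_i\delta_{t_i}$ be a weak limit point of $v_\eta$, and set $\rho:=\mathbf K(\xi-\mathbf 1)$. Along the subsequence, $\mathcal Kv_\eta-g$ converges uniformly to a continuous function with value $\rho_i$ at $t_i$. If $\xi_i>0$, then $\rho_i\le0$. If $\rho_i<0$, the switching function is negative on an interval of length at least $c'\sqrt\eta$ around $t_i$. There $v_\eta=(b-a)/\eta$, which contradicts the $L^1$ bound.

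So $\rho\ge0$ and $\xi\cdot\rho=0$. Thus $(\xi-\mathbf 1)\cdot\mathbf K(\xi-\mathbf 1)\le0$, that is, $\xi=\mathbf 1$. For small $\eta$, the optimal control therefore equals $a$ outside small disjoint neighborhoods of the $t_i$, and differs from $a$ on a set of positive measure in each of them. □

*Proof of theorem 4.1.* a) If $n\le2$, take $\nu_j=\lambda_j$. By (17), $\lambda_m\le Cm^{2/n}$ and $|l_j|\le(C\lambda_m^n)^m$. So $\log M\le C(m^{2/n}+m\log m)$, which gives the result.

b) For $n=3$ we choose nodes with a logarithmic density, as in polynomial approximation with the weight $e^{-|x|}$, see [15]. The function

$$
h(y):=\int_0^y\log|1-s^{-2}|\,ds
$$

is positive for $y>0$, since it first increases and then decreases to $0$. Define $\gamma$ by $\gamma\int_0^1h(y)\,dy/y=T+2$.

By (17), for a large fixed $w$, each interval $I_i:=(w^2i^2,w^2(i+1)^2]$, $i\ge1$, contains at least $i^2$ eigenvalues. Let $R$ be a large end point of such an interval. Set $\ell:=\log R$ and

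$$
N_0(s):=\gamma\int_0^s\log^+(R/\sigma)\,d\sigma .
$$

The increment of $\lfloor N_0\rfloor$ over $I_i$ is at most $Ci\ell$, hence at most $i^2$ if $i\ge C\ell$. In each such interval, select that number of eigenvalues. Drop the last one if needed to make their total number $m$ odd. The counting function $N_1$ of these nodes satisfies

$$
|N_1(s)-N_0(s)|\le C\ell(\ell^2+\sqrt s),\qquad m\ge\gamma R-C\ell^3\ge ce^\ell. \tag{19}
$$

c) Let $x=\nu_j\le R$ be a node, $f(s):=\log|1-x^2/s^2|$ and $f_*:=\max(f,-4\log x)$. Since $x$ is large, (17) shows that $f_*=f$ at the other nodes. As $f_*(x)<0$, an integration by parts gives

$$
-\log|l_j|\ge\int f_*\,dN_1\ge\int f\,dN_0-\int|N_1-N_0|\,|df_*| .
$$

By Fubini's theorem,

$$
\int f\,dN_0=\gamma x\int_0^{R/x}h(y)\frac{dy}y\ge(T+2)x .
$$

We split the error term into three parts. On $(0,1)$ we have $N_1=0$, $N_0(s)\le Cs(\ell+|\log s|)$ and $|f'|\le C/s$. On $(1,2x)$ the variation of $f_*$ is at most $C\log x$. On $(2x,\infty)$ we have $|f'|\le Cx^2/s^3$. With (19) we obtain

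$$
\log|l_j|+Tx\le-2x+C\ell(\ell^2+\sqrt x)\log x\le-x+C\ell^3\log\ell .
$$

Since $\sum_ke^{-\lambda_k}<\infty$, (18) gives $\log M\le C\ell^3\log\ell$, while $m\ge ce^\ell$. We conclude by taking the largest $R$ such that $C\ell^3\log\ell\le\log M_0$. □

*Remark 4.3.* Step c) of proposition 4.2 applies to any positive multiple of $F$. Small multiples give arbitrarily many arcs with bounded $y_0$, $y_d$, and with $u_s$ close to $a$. So the distance term in (3) cannot be dropped. Some restriction on the time dependence of the target is needed too: if $\alpha=0$, every feasible control is optimal for tracking its own trajectory.

## 5. An interval theorem for the regulator problem

For initial states with finitely many modes we obtain an exact bound on the whole horizon. It is related to the variation diminishing properties of linear systems studied in [12].

**Theorem 5.1.** *Let $y_d=0$, $\alpha=0$, $a<0<b$ and $y_0\in\operatorname{span}(e_1,\dots,e_m)$. Then the total number of bang arcs and touch points in $(0,T)$ is at most $m$. For every $T$, some such $y_0$ gives exactly $m$ bang arcs.*

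*Proof.* a) The case $y_0=0$ being trivial, we may assume that $y_{0m}\neq0$. Extend the regularized state and costate to $t<0$ by solving their equations with $u=0$. There $p_k=y_{0k}e^{-\lambda_kt}/(2\lambda_k)+\gamma_ke^{\lambda_kt}$ for some $\gamma_k$ if $\lambda_k>0$, and $p_1=p_1(0)-y_{01}t$ if $\lambda_1=0$. So the directions of $p$ and $q$ tend to $\pm e_m$ as $t\to-\infty$.

We use the oscillation theorem for Jacobi matrices [10, Ch. II]. The coordinates $e_m^i$ have exactly $m-1$ sign changes, the first and last ones are nonzero, and a zero coordinate lies between two of opposite signs. Hence, for some $t_0<0$, both $p(t_0)$ and $q(t_0)$ have $m-1$ sign changes. We work on the ladder over $[t_0,T]$, where $p$ and $q$ are continuous and piecewise analytic.

b) Since $\beta(0)=0$, the $C^1$ function $p$ solves an equation of the form (9), with a bounded $c\ge0$. So (12) holds for its nodal domains. As $p(T)=0$, they all meet $\{t=t_0\}$.

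Points of alternating signs on the first line lie in distinct domains, as in lemma 3.3(ii). By (11), paths joining them to $\{t=t_0\}$ within these domains arrive in the same order. Therefore $\Psi_\varepsilon$ has at most $m-1$ sign changes on $(0,T)$.

c) The function $q$ solves (9) on each side of $t=0$, and $\dot q$ jumps there by $-Bu_\varepsilon(0)$. Also $\dot q(T)=0$ by (4), since $p(T)=0$ and $u_\varepsilon(T)=0$. For a nodal domain of $q$ that does not contain $(0,1)$, the function $h$ is thus convex with $\dot h(T)=0$. Such a domain meets $\{t=t_0\}$.

Let $q^1$ alternate at $0<t_1<\dots<t_l$, and let $j\ge2$. If the domain of $(t_j,1)$ contained $(0,1)$, that of $(t_{j-1},1)$ would reach $\{t=t_0\}$, contradicting (11). So the domains of $t_2,\dots,t_l$ reach $\{t=t_0\}$, and $l-1\le m$ as in b). Therefore $\dot\Psi_\varepsilon$ has at most $m$ sign changes on $(0,T)$.

d) Take $l$ bang arcs or touch points, ordered in time. Set $\sigma_j=1$ or $-1$ according to whether the active bound is $b$ or $a$. Let $\varrho$ be the number of indices such that $\sigma_j=\sigma_{j+1}$.

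On the $j$th arc, or near the $j$th touch point, $\sigma_jZ$ is continuous and positive. Since $\Psi(T)=0$, there is a subinterval on which it fails to be nondecreasing. If $j\ge2$, there is an earlier one on which it fails to be nonincreasing.

Weak limits preserve signs and monotonicity. So, for small $\varepsilon$, $Z_\varepsilon$ takes successively the signs $\sigma_1,\dots,\sigma_l$, and $\dot Z_\varepsilon$ takes the signs $-\sigma_1,\sigma_2,-\sigma_2,\dots,\sigma_l,-\sigma_l$. As $Z_\varepsilon$ has the sign of $-\Psi_\varepsilon$, steps b) and c) give

$$
l-1-\varrho\le m-1,\qquad l-1+\varrho\le m .
$$

Adding these inequalities, we get $l\le m$.

e) For $y_0=\rho\sum_{k\le m}\xi_ke_k$ we have, uniformly as $\rho\to\infty$,

$$
\Psi(t)=\rho\sum_{k\le m}\xi_kB_k\int_t^Te^{-\lambda_k(2s-t)}ds+O(1).
$$

The $m$ functions of $t$ in this sum are linearly independent. So we can choose $\xi$ such that the sum has alternating signs at $m$ points. For large $\rho$ there are then $m$ bang arcs. □

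*Remark 5.2.* The numerical example of [5, Section 4] is the case $m=1$, with Neumann control on $(0,1)$, $y_0=e_1=1$, $|u|\le1$ and $T=20$. By b), all coordinates of $p$ are nonnegative, so that $u_\varepsilon\le0$. The jump in c) then preserves the convexity of $h$ for every positive nodal domain of $q$. Since $q(t_0)$ has negative coordinates, there is no such domain.

Hence $\bar u$ is nondecreasing and nonpositive. It equals $-1$ up to some time $t_1\ge0$, and is singular afterwards. Comparison with the zero control gives $\int_0^{t_1}(1-t)^2dt\le20$, so that $t_1<5$, as observed in [5].

## 6. Conclusion

For the linear heat equation with one bounded control and a time independent target, we have obtained upper bounds for the number of arcs away from the ends of the horizon, provided that the steady optimal control differs from the bounds. The rate is sharp in dimension one, and sharp up to an iterated logarithm in dimensions two and three. In dimension three, the number of arcs can grow faster than any power of $\log M$.

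Several questions remain open. We do not know whether the factor $\log\log M$ in theorem 4.1 can be removed. Theorem 3.1 does not exclude an accumulation of junction times at $0$ or $T$, and does not cover $u_s\in\{a,b\}$. Finally, the ladder structure relies on a single input and on the symmetry of the linear operator. The semilinear equation of [5], and the case of several controls, seem to require a different argument.

## References

[1] A. Alfonsi and A. Schied. Capacitary measures for completely monotone kernels via singular control. *SIAM J. Control Optim.*, 51:1758–1780, 2013.

[2] M.S. Aronna, J.F. Bonnans, A.V. Dmitruk, and P.A. Lotito. Quadratic order conditions for bang-singular extremals. *Numer. Algebra Control Optim.*, 2:511–546, 2012.

[3] M.S. Aronna, J.F. Bonnans, and A. Kröner. Optimal control of infinite dimensional bilinear systems: application to the heat and wave equations. *Math. Program.*, 168:717–757, 2018.

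[4] R.P. Boas. *Entire functions*. Academic Press, New York, 1954.

[5] J.F. Bonnans. Optimal control of a semilinear parabolic equation with singular arcs. *Optim. Methods Softw.*, 29:964–978, 2014.

[6] T. Carleman. Sur une inégalité différentielle dans la théorie des fonctions analytiques. *C. R. Acad. Sci. Paris*, 196:995–997, 1933.

[7] C. Christof. A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768, 2025.

[8] A.A. Feldbaum. Optimal processes in automatic control systems. *Avtomat. i Telemekh.*, 14:712–728, 1953.

[9] R.L. Frank and E. Lenzmann. Uniqueness of non-linear ground states for fractional Laplacians in $\mathbb R$. *Acta Math.*, 210:261–318, 2013.

[10] F.R. Gantmacher and M.G. Krein. *Oscillation matrices and kernels and small vibrations of mechanical systems*. AMS Chelsea, Providence, 2002.

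[11] J. Gatheral, A. Schied, and A. Slynko. Transient linear price impact and Fredholm integral equations. *Math. Finance*, 22:445–474, 2012.

[12] C. Grussler and R. Sepulchre. Variation diminishing linear time-invariant systems. arXiv:2006.10030, 2020.

[13] M. Kwaśnicki and J. Mucha. Extension technique for complete Bernstein functions of the Laplace operator. *J. Evol. Equ.*, 18:1341–1379, 2018.

[14] H. Lewy. On the coincidence set in variational inequalities. *J. Differential Geom.*, 6:497–501, 1972.

[15] E.B. Saff and V. Totik. *Logarithmic potentials with external fields*. Springer, Berlin, 1997.

[16] F. Tröltzsch. *Optimal control of partial differential equations*. AMS, Providence, 2010.

[17] F. Tröltzsch and D. Wachsmuth. On the switching behavior of sparse optimal controls for the one-dimensional heat equation. *Math. Control Relat. Fields*, 8:135–153, 2018.

[18] W.M. Wonham and C.D. Johnson. Optimal bang-bang control with quadratic performance index. *J. Basic Eng.*, 86:107–115, 1964.

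[19] M.I. Zelikin and V.F. Borisov. *Theory of chattering control*. Birkhäuser, Boston, 1994.

[20] M.I. Zelikin and L.A. Manita. Accumulation of switchings in distributed parameter problems. *Sovrem. Mat. Fundam. Napravl.*, 19:78–113, 2006.
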